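# SPARSE APPROXIMATION OF BAYESIAN NETWORKS WHOSE COMMON ANCESTORS REACH FEW OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

Consider a Bayesian network with $k$ observed variables over an alphabet of size $q$, in which no node is an ancestor of more than $d$ of them. We prove that the observed distribution can be generated, with at most $\varepsilon k$ wrong coordinates on average, by a network in which each observed variable is a function of at most $D$ fair coins. Variables that share a coin already had a common ancestor. The number $D$ depends only on $d$, $q$ and $\varepsilon$, whatever the number, state spaces and connections of the hidden nodes. Consequently, for fixed $d,q,\varepsilon$, such a distribution can be learned to this accuracy from $O(\log k)$ samples, and this order is optimal. The same samples determine the mutual information $I_c$, and the distance to every causal hypothesis, up to $\varepsilon k$. The constants are very large and the estimator is not computationally efficient.

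*Keywords:* Bayesian networks, hidden variables, common ancestors, sparsification, Wasserstein distance, causal inference

*Classification:* 62H22, 94A17, 60C05

## 1. INTRODUCTION

In Pearl's theory of causality [15], dependence among observations is explained by a directed graph, most of whose nodes may be hidden. Examples are

1. cellular networks, where measured expression levels respond to unmeasured regulators [10], and
2. experiments in which distant observers are connected by independent sources [17].

A basic hypothesis about such a system is that it has no far-reaching common cause: no node is an ancestor of more than $d$ of the $k$ observed variables. We then say that the network has *order* at most $d$. Steudel and Ay [18] showed how this hypothesis can be refuted by a single entropic quantity $I_c$. Moritz, Reichardt and Ay [13] asked more generally how the ancestral structure limits the dependence that can be observed, and how well it can be told from data. Their candidates for the strongest dependence are very simple networks, in which every node copies a fair coin or is constant.

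Networks of bounded order can be far more complicated than this. There is room for about $k^d$ hidden causes with different sets of descendants, and an observed variable may combine about $k^{d-1}$ of them in an arbitrary way. Our main contribution is that this freedom has almost no effect on the observed distribution. For fixed order and fixed observed alphabet, Theorem 4.6 shows that every such distribution is reproduced, apart from an $\varepsilon$-fraction of the coordinates, by a deterministic network of bounded degree whose roots are fair coins. This holds for all distributions of the class, and not only for those that maximize $I_c$. To our knowledge it was not known even for binary observations and pairwise common causes.

The proof cuts common causes apart. A small group of observed variables is given independent copies of all the causes that it shares with the others, except those shared with a bounded set of neighbours. We show that, after a little noise is added to the observations, the cut is nearly invisible for most groups. A bounded number of rounds then leaves a sparse network.

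Compared with entropic [5, 13, 18] and semidefinite [12] tests, which check necessary conditions, the resulting test rejects every hypothesis that is far from the truth, using $O(\log k)$ samples. It presupposes that the true network has bounded order, and it is not efficient.

Section 2 fixes the terminology and Section 3 reviews earlier work. Section 4 contains the approximation theorem and its proof. In Section 5 we apply it to the discrimination of causal models.

## 2. DESCRIBING BAYESIAN NETWORKS BY THEIR SOURCES

This section introduces the three notions on which the paper rests: sources, the splitting of a source, and a distance between observed distributions.

**Random variables.** The observed variables $Y=(Y_1,\dots,Y_k)$ take values in an alphabet $\mathcal Y$ of size $q\ge2$. For $A\subseteq[k]=\{1,\dots,k\}$ we write $Y_A=(Y_i)_{i\in A}$. Hidden variables take values in arbitrary standard Borel spaces. Entropy, mutual information, relative entropy and total variation distance are denoted by $H$, $I(\cdot\,;\cdot)$, $\mathrm{KL}$ and $\mathrm{TV}$; see [6]. Logarithms are natural.

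**Source models.** A *source model* consists of finitely many independent random variables $U_e$, the *sources*, each with a nonempty *scope* $R_e\subseteq[k]$, and of measurable *mechanisms*
$$Y_i=f_i(U_e: i\in R_e).$$
Its *order* is the largest size of a scope.

**Partially observed networks.** Every node $X_v$ of a finite Bayesian network can be written as a function of its parents and a noise variable $U_v$, with independent noise variables. After substitution, $Y_i$ is a function of the $U_v$ for which $v$ is an ancestor of $Y_i$. Here a node counts as its own ancestor. The network is thus a source model whose scopes are the nonempty sets of observed descendants of its nodes. Conversely, a source model is a Bayesian network with the sources as hidden roots. The two meanings of order agree.

**Splitting.** Let $\varnothing\ne A\subsetneq R_e$. To *split $A$ off* from the source $e$, we let the variables in $A$ read a common independent copy $U_e'$ in place of $U_e$. This gives two sources, with scopes $A$ and $R_e\setminus A$. The mechanisms are unchanged, and so is $Y_{A^c}$. A *refinement* is the result of finitely many splittings.

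**Transport distance.** For distributions $P,Q$ on $\mathcal Y^k$, let
$$W(P,Q)=\min\ \mathbb E\,|\{i:Y_i\ne Y_i'\}|,$$
where the minimum is over couplings of $Y\sim P$ and $Y'\sim Q$. By Kantorovich duality, $W(P,Q)$ is also the maximum of $\mathbb E_PF-\mathbb E_QF$ over the functions $F$ that are 1-Lipschitz for the Hamming distance.

If $P$ and $Q$ have the same marginal on $A^c$, then
$$W(P,Q)\le|A|\cdot\mathrm{TV}(P,Q)\le|A|. \tag{1}$$
To see this, make the coordinates in $A^c$ agree and couple the conditional distributions on $A$ maximally.

The distance $W$ controls all entropies. Let $h$ be the binary entropy function and $\omega(\varepsilon)=h(\varepsilon)+\varepsilon\log q$. If $W(P,Q)\le\varepsilon k$ with $\varepsilon\le1/2$, Fano's inequality and concavity give $\sum_iH(Y_i\mid Y_i')\le k\,\omega(\varepsilon)$ for an optimal coupling, and likewise with $Y$ and $Y'$ exchanged. Hence, for all $A\subseteq[k]$,
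$$|H(Y_A)-H(Y_A')|\le k\,\omega(\varepsilon),\qquad \Big|\sum_iH(Y_i)-\sum_iH(Y_i')\Big|\le k\,\omega(\varepsilon). \tag{2}$$

**Noise.** Given $0<\delta<1$, we obtain $\tilde Y$ from $Y$ by replacing each coordinate, independently with probability $\delta$, by a uniform symbol. If $Y$ has law $P$ and $\tilde Y$ has law $\tilde P$, then $W(P,\tilde P)\le\delta k$.

**Orthogonal decomposition.** A square-integrable function $F$ of independent variables has the Hoeffding decomposition $F=\sum_SF_S$, indexed by the sets $S$ of variables. The terms are orthogonal, and the conditional expectation of $F$ given the variables in $S_0$ is $\sum_{S\subseteq S_0}F_S$.

## 3. INFERENCE AND SIMPLIFICATION OF COMMON ANCESTORS

We now recall what is known about networks of bounded order. They also appear under the names *read-$d$ families* [11] and *functions of input locality $d$* [1].

**Common cause principles.** Reichenbach [16] required a common cause for any two dependent observations. Its quantitative form, developed in [2, 18], uses
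$$I_c(Y)=\frac1c\sum_{i=1}^kH(Y_i)-H(Y),\qquad c\ge1.$$

**Theorem 3.1.** (Steudel and Ay [18]) A network of order at most $c$ satisfies $I_c(Y)\le0$.

We shall need the inequality behind this theorem, in the following form (cf. [18, Proposition 6]).

**Lemma 3.2.** Let $V_1,\dots,V_s$ be tuples of sources, with each source occurring in at most $r$ of them. Then $\sum_aI(V_a;Y)\le r\,H(Y)$.

P r o o f. Order the sources and put $w_e=I(U_e;Y\mid U_{e'},\,e'<e)$, so that $\sum_ew_e=H(Y)$. Because the sources are independent, conditioning on fewer of them can only decrease $w_e$. The chain rule therefore gives $I(V_a;Y)\le\sum_{e\in V_a}w_e$. Now sum over $a$. □

**Extremal networks.** Theorem 4.3 of [13] states a greedy formula for the maximum of $I_c$ on a fixed binary network, with copying networks as maximizers. We do not use this formula, which does not hold for every admissible ordering of the roots. For three hidden roots with scopes $\{2,3\},\{1,2\},\{3,4\}$, taken in this order, it gives $I_1\le\log2$, while two independent fair bits $Y_1=Y_2$ and $Y_3=Y_4$ have $I_1=2\log2$. Corollary 4.7 below confirms an approximate form of the underlying idea that simple deterministic networks suffice.

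**Simplifying the hidden part.** Each source can be given a finite state space [17], and a small one if some error is allowed [19]. Neither result bounds the number of causes that an observed variable reads. Such bounds are available for special mechanisms. For uniform sources and linear maps over a finite field, one keeps a basis of the columns. For linear Gaussian models there is spectral sparsification [3]. Functions of fair coins with bounded average sensitivity are close to functions of few coins [9].

Our proof borrows two general ideas. One is to expose sources one at a time, as in [12, 18]. The other is to smooth a function by noise and set aside its few influential coordinates, as in [9, 14].

## 4. A SPARSE APPROXIMATION OF THE OBSERVED DISTRIBUTION

In this section we show that every source model of bounded order has a sparse refinement with nearly the same distribution. Two examples show what the proof has to cope with.

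(a) Let $k$ be even. Every two observed variables share a fair coin, and each variable is the majority of its $k-1$ coins. For large $k$, no variable is close to a function of boundedly many coins. Weak causes therefore cannot simply be dropped.

(b) Group the variables into pairs. For every two pairs there is a fair coin read by all four variables, and each variable is the parity of its coins. The variables of a pair are then equal. Giving every variable private copies of its coins moves the distribution by at least $k/4$, as one sees by counting unequal pairs. Splitting every coin between its two pairs moves it by at most $1$. Groups of variables must therefore be split off together.

**Definition 4.1.** (Degree, coin networks) A source model has *degree* at most $\Delta$ if each observed variable shares sources with at most $\Delta$ others. A *coin network* of *in-degree* $D$ is a source model whose sources are fair coins, and in which each observed variable reads at most $D$ coins.

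The first lemma says that a smoothed bounded function is, at every point, sensitive to only a few coordinates.

**Lemma 4.2.** Let $g:\mathcal Y^n\to[-1,1]$, $\bar g(z)=\mathbb E\,g(\tilde z)$ and $C_0=(q/\delta)^d$. There are functions $\kappa_j\ge0$ with $\sum_j\kappa_j(z)\le C_0$ for all $z$, such that
$$\big(\bar g(z')-\bar g(z)\big)^2\le\sum_{j\in T}\kappa_j(z)$$
whenever $|T|\le d$ and $z'$ agrees with $z$ outside $T$.

P r o o f. Fix $z$. The law of $\tilde z$ is a product measure. Let $g=\sum_Jg_J$ be the Hoeffding decomposition under this measure, and set
$$\kappa_j(z)=C_0\sum_{J:\ \max J=j}\mathbb E\,g_J^2 .$$
Then $\sum_j\kappa_j(z)=C_0\operatorname{Var}g\le C_0$.

The law of $\tilde z'$ has a density $\rho$ with respect to that of $\tilde z$. It depends only on the coordinates in $T$ and satisfies $0\le\rho\le C_0$ and $\mathbb E\rho=1$. Hence
$$\big(\bar g(z')-\bar g(z)\big)^2=\operatorname{Cov}(\rho,g)^2\le\operatorname{Var}\rho\sum_{\varnothing\ne J\subseteq T}\mathbb E\,g_J^2\le\sum_{j\in T}\kappa_j(z).\qquad\square$$

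**Lemma 4.3.** In the setting of Lemma 4.2, let $\mu,\nu$ be distributions on $\mathcal Y^n$ with the same marginal outside $T$, where $|T|\le d$. With $\kappa_T=\sum_{j\in T}\kappa_j$,
$$\big(\mathbb E_\mu\bar g-\mathbb E_\nu\bar g\big)^2\le2\,\mathrm{KL}(\mu\|\nu)\,\big(\mathbb E_\mu\kappa_T+\mathbb E_\nu\kappa_T\big).$$

P r o o f. Let $g_0(z)$ be the value of $\bar g$ after the coordinates of $z$ in $T$ are overwritten by a fixed symbol. Then $\mathbb E_\mu g_0=\mathbb E_\nu g_0$ and $(\bar g-g_0)^2\le\kappa_T$. By the Cauchy–Schwarz inequality, the left side is at most
$$\sum_z\big(\sqrt{\mu(z)}-\sqrt{\nu(z)}\big)^2\cdot\sum_z\big(\sqrt{\mu(z)}+\sqrt{\nu(z)}\big)^2\kappa_T(z).$$
The first factor is at most $\mathrm{KL}(\mu\|\nu)$, and $(\sqrt\mu+\sqrt\nu)^2\le2(\mu+\nu)$. □

Next we choose the neighbours that a group of variables will keep. Fix a source model of order at most $d$ and a set $A$ with $1\le|A|<d$. Let $V_A$ be the tuple of sources whose scopes meet $A$. A source with $R_e\supsetneq A$ has the *tail* $T_e=R_e\setminus A$. For $N\subseteq A^c$ put
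$$E_N=\{e:\ R_e\supsetneq A,\ T_e\cap N=\varnothing\}.$$
These are the sources from which $A$ will be split off.

We expose them in a random order. Let $t=(t_j)_{j\in A^c}$ be independent uniform numbers in $[0,1]$, independent of the sources. List $E_N$ as $e_1,\dots,e_s$ by increasing value of
$$t(e)=\sum_{j\in T_e}t_j .$$
Almost surely, ties occur only between sources with the same tail, and we break them by a fixed rule.

Let $\mathcal G_0$ be generated by the sources of $V_A$ outside $E_N$. For given $t$, let $\mathcal G_r$ be generated by $\mathcal G_0$ and $U_{e_1},\dots,U_{e_r}$. Write $F=(\mathbf 1[Y_A=y])_{y\in\mathcal Y^A}$, a unit vector that is a function of $V_A$. The *load* of $j\in A^c$ is
$$p_j(N)=\mathbb E\sum_{r:\ j\in T_{e_r}}\big\|\mathbb E[F\mid\mathcal G_r]-\mathbb E[F\mid\mathcal G_{r-1}]\big\|^2,$$
where the outer expectation includes $t$.

**Lemma 4.4.** For every $\tau>0$ there is a set $N$ with $|N|\le2d/\tau^2$ such that $p_j(N)\le\tau$ for all $j$.

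P r o o f. Let $F=\sum_SF_S$ be the Hoeffding decomposition. Choose a random set $S$ of sources, independently of $t$, with probabilities $\mathbb E\|F_S\|^2$, which sum to one. The $r$-th martingale increment of $F$ is the sum of those $F_S$ for which $e_r$ is the last element of $S\cap E_N$. So $p_j(N)$ is the probability that $S\cap E_N$ is nonempty and that the tail of its last element contains $j$.

Define
$$\Psi(N)=\mathbb E\max_{e\in S\cap E_N}t(e)\in[0,d],$$
with the maximum of the empty set equal to $0$. We claim that
$$\Psi(N)-\Psi(N\cup\{j\})\ge\tfrac12\,p_j(N)^2. \tag{3}$$

Condition on $S$ and on all $t_i$ with $i\ne j$, and let $\pi$ be the conditional probability of the event just described. If no tail in $S\cap E_N$ contains $j$, then $\pi=0$ and the maximum does not change.

Otherwise, let $a+t_j$ be the largest value of $t(e)$ among the sources of $S\cap E_N$ whose tails contain $j$. Let $b$ be the largest value among the others, or $0$ if there are none. Adding $j$ to $N$ lowers the maximum by $(a+t_j-b)_+$. Almost surely the event coincides with $a+t_j>b$, that is, with $t_j>1-\pi$, and there $a+t_j-b\ge t_j-(1-\pi)$. The expected decrease is thus at least $\pi^2/2$. Jensen's inequality gives (3).

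Start from $N=\varnothing$ and add an index of load greater than $\tau$ as long as there is one. By (3), this happens at most $2d/\tau^2$ times. □

The following proposition is the central step. If the remaining observations hold a bounded amount of information about the causes of $A$, then $A$ needs only boundedly many neighbours.

**Proposition 4.5.** For all $d,q,\delta$ and $B,\gamma>0$ there is a number $K$ with the following property. Let a source model have order at most $d$, let $1\le|A|<d$, and suppose that
$$I(V_A;Y_{A^c})\le B.$$
Then there is a set $N\subseteq A^c$ with $|N|\le K$ such that splitting $A$ off from all sources in $E_N$ changes the law of $\tilde Y$ by at most $\gamma$ in total variation.

P r o o f. Let $0<\tau<1/4$ be a parameter, and take $N$ from Lemma 4.4. Write $Z=Y_{A^c}$, and let $Y_A^*$ denote the variables of $A$ after the splitting. It suffices to compare $(Y_A,\tilde Z)$ with $(Y_A^*,\tilde Z)$.

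Given all the original sources, $Y_A^*$ has the probability vector $\mathbb E[F\mid\mathcal G_0]$. Fix $y\in\mathcal Y^A$ and $g:\mathcal Y^{A^c}\to[-1,1]$. With $\varphi=\mathbf 1[Y_A=y]$, put
$$\Lambda=\mathbb E\big[(\varphi-\mathbb E[\varphi\mid\mathcal G_0])\,\bar g(Z)\big].$$
The total variation distance in question is at most $\frac12q^d\max_{y,g}|\Lambda|$. We show that $\Lambda\to0$ as $\tau\to0$, uniformly in the model, in $y$ and in $g$.

*Step 1: exposing the sources.* Fix $t$. Let
$$a_r=\mathbb E[\varphi\mid\mathcal G_r]-\mathbb E[\varphi\mid\mathcal G_{r-1}],\qquad v_r=\mathbb E[a_r^2\mid\mathcal G_{r-1}],$$
and let $\mu_r$ be the conditional law of $Z$ given $\mathcal G_r$. Since $\varphi$ is $\mathcal G_s$-measurable,
$$\Lambda=\sum_r\mathbb E\big[a_r\,(\mathbb E_{\mu_r}\bar g-\mathbb E_{\mu_{r-1}}\bar g)\big].$$

The coordinates of $Z$ outside $T_r:=T_{e_r}$ do not read $U_{e_r}$. As the sources are independent, $\mu_r$ and $\mu_{r-1}$ have the same marginal outside $T_r$. Lemma 4.3 and the Cauchy–Schwarz inequality yield
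$$\Lambda^2\le2\,\Big(\sum_r\mathbb E\,\mathrm{KL}(\mu_r\|\mu_{r-1})\Big)\Big(\sum_r\mathbb E\big[a_r^2\,(\mathbb E_{\mu_r}\kappa_{T_r}+\mathbb E_{\mu_{r-1}}\kappa_{T_r})\big]\Big).$$
By the chain rule, the first sum is $I(V_A;Z\mid\mathcal G_0)\le B$. By the tower property, the second is $\mathbb E\sum_r(a_r^2+v_r)\kappa_{T_r}(Z)$. Averaging over $t$, on which $\Lambda$ does not depend, we obtain
$$\Lambda^2\le2B\,\mathbb E L,\qquad L=\sum_j\ell_j\,\kappa_j(Z),\qquad \ell_j=\sum_{r:\ j\in T_r}(a_r^2+v_r). \tag{4}$$

*Step 2: $L$ is small with high probability.* Each $\ell_j$ is a function of $(V_A,t)$, and $\mathbb E\,\ell_j\le2p_j(N)\le2\tau$. If $Z$ were independent of $(V_A,t)$, the mean of $L$ would be at most $2\tau C_0$. The event
$$\mathcal E=\{L>C_0\sqrt\tau\}$$
therefore has probability at most $2\sqrt\tau$ under the product of the two marginal laws.

The relative entropy of the true joint law with respect to this product is $I(V_A,t;Z)=I(V_A;Z)\le B$. Data processing, applied to the indicator of $\mathcal E$, gives
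$$\mathbb P(\mathcal E)\le\frac{B+\log2}{\log\big(1/(2\sqrt\tau)\big)}. \tag{5}$$

*Step 3: $L$ has a bounded second moment.* We have $L\le C_0\sum_r(a_r^2+v_r)$. Since $\varphi\in[0,1]$,
$$\mathbb E\Big[\sum_{r'>r}a_{r'}^2\,\Big|\,\mathcal G_r\Big]=\mathbb E\Big[\sum_{r'>r}v_{r'}\,\Big|\,\mathcal G_r\Big]=\operatorname{Var}(\varphi\mid\mathcal G_r)\le\frac14$$
for every $t$ and every $r\ge0$. Now use $(\sum_rx_r)^2\le2\sum_rx_r\sum_{r'\ge r}x_{r'}$. Conditioning on $\mathcal G_r$ in the first case and on $\mathcal G_{r-1}$ in the second, we get
$$\mathbb E\Big(\sum_ra_r^2\Big)^2\le2\cdot\frac14\cdot\frac54<1,\qquad\mathbb E\Big(\sum_rv_r\Big)^2\le2\cdot\frac14\cdot\frac14<1.$$
Hence $\mathbb EL^2\le4C_0^2$.

Combining this with (4) and (5),
$$\Lambda^2\le2BC_0\left(\sqrt\tau+2\sqrt{\frac{B+\log2}{\log\big(1/(2\sqrt\tau)\big)}}\right).$$
Choose $\tau$ so small that $\frac12q^d|\Lambda|\le\gamma$, and put $K=2d/\tau^2$. □

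With these tools we can prove the main theorem.

**Theorem 4.6.** For all integers $d,q\ge2$ and all $0<\varepsilon<1$ there are numbers $\Delta$ and $D$ with the following property. Let $k$ be arbitrary, and let $P$ be the observed distribution on $\mathcal Y^k$, $|\mathcal Y|=q$, of a Bayesian network of order at most $d$.

(i) The source model of the network has a refinement of degree at most $\Delta$ whose distribution $P'$ satisfies $W(P,P')\le\varepsilon k$.

(ii) There is a coin network of in-degree $D$ whose distribution $Q$ satisfies $W(P,Q)\le\varepsilon k$. The observed variables that read any one coin have a common ancestor in the original network. In particular, the coin network has order at most $d$.

P r o o f. For (i), put $\delta=\varepsilon/4$ and $\eta=\varepsilon/(3d^2)$. We refine the model in $\binom d2$ rounds, and maintain an undirected graph $\Gamma$ on $[k]$ that initially has no edges. The aim is to make every scope a clique of $\Gamma$. The *cost* of a modification is the $W$-distance between the laws of $\tilde Y$ before and after it.

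*One round.* Suppose that $\Gamma$ has maximum degree at most $\Delta_0$. Let $\mathcal A$ be the family of its cliques $A$ with $1\le|A|<d$, and put $b=(\Delta_0+1)^{d-1}$. Each vertex lies in at most $b$ of these cliques. So $|\mathcal A|\le bk$, and each scope meets at most $db$ members of $\mathcal A$. By Lemma 3.2,
$$\sum_{A\in\mathcal A}I(V_A;Y)\le db\,k\log q \tag{6}$$
holds in the current model and in each of its refinements.

We treat the members of $\mathcal A$ one at a time. While more than $\eta k/d$ of them are untreated, (6) provides an untreated $A$ for which, in the current model,
$$I(V_A;Y_{A^c})\le B:=d^2b\log q/\eta .$$
Apply Proposition 4.5 to this $A$ with $\gamma=\eta/(db)$. It gives a set $N_A$ with $|N_A|\le K$, and we split $A$ off from all sources in $E_{N_A}$. By (1), this costs at most $d\gamma=\eta/b$. All these steps together cost at most $\eta k$.

For each of the remaining cliques, at most $\eta k/d$ in number, put $N_A=\varnothing$ and split in the same way. By (1), these steps also cost at most $\eta k$ in total.

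Now, for every $A\in\mathcal A$, add to $\Gamma$ all edges between $A$ and $N_A$. The sum of the degrees is then at most $(\Delta_0+2dKb)k$. Call a vertex a *hub* if its degree exceeds
$$\Delta_1=\lceil(\Delta_0+2dKb)/\eta\rceil .$$
There are at most $\eta k$ hubs. Split each hub off from every source that it shares with another variable, and delete its edges. By (1), this costs at most $\eta k$.

The round has cost at most $3\eta k$. The new degree bound $\Delta_1$ depends only on $\Delta_0,d,q,\varepsilon$.

*Progress.* Every source present after a round descends from one source present before it. Let their scopes be $R'\subseteq R$. If $|R'|\ge2$, then $R'$ contains no hub, so no edge inside $R'$ was deleted. In particular, if $R$ was a clique before the round, then $R'$ is a clique after it.

Suppose that $R$ was not a clique and that $R'=R$. Let $A$ be a largest clique inside $R$ before the round. Then $A\in\mathcal A$ and $A\subsetneq R$. The source was not split when $A$ was treated, so $R\setminus A$ contains some $j\in N_A$. After the round, $A\cup\{j\}$ is a clique inside $R$.

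To a scope that is not a clique, assign the pair consisting of its size and the size of its largest clique. There are $\binom d2$ possible pairs. We have shown that in each round either the first entry decreases, or it stays the same and the second entry increases. If some final scope were not a clique, none of its predecessors would be one, and we would see $\binom d2+1$ distinct pairs. Hence all final scopes are cliques.

The final model therefore has degree at most the final degree bound $\Delta$ of $\Gamma$, which depends only on $d,q,\varepsilon$. Moreover,
$$W(P,P')\le2\delta k+W(\tilde P,\tilde P')\le2\delta k+\binom d2\,3\eta k\le\varepsilon k .$$

For (ii), apply (i) with $\varepsilon/2$ and merge sources with equal scopes. Each variable now reads at most $b=(\Delta+1)^{d-1}$ sources, so there are at most $bk$ sources. Let $M$ be the smallest power of two with $M\ge b^2d^2q^d/\varepsilon^2$. We replace the sources one by one with uniform choices from $M$ values, by sampling as in [19].

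Let $U$ be a source with scope $R$, let $V$ be the tuple of all other sources, and write $Y_R=f(U,V)$. Draw independent copies $u_1,\dots,u_M$ of $U$. For each value $v$, the function $f(\cdot,v)$ takes at most $q^d$ values. So the empirical law of $f(u_1,v),\dots,f(u_M,v)$ has expected total variation distance at most $\frac12\sqrt{q^d/M}$ from the law of $f(U,v)$.

By Fubini's theorem, we can fix $u_1,\dots,u_M$ so that this bound holds on average over $V$. Replace $U$ by a uniformly chosen entry of this list. Coupling with the same $V$ shows that the observed distribution moves by at most $\frac d2\sqrt{q^d/M}$ in $W$.

All replacements together move it by at most $\varepsilon k/2$. Each new source is a function of $\log_2M$ fair coins, and its scope lies inside an original scope. Thus $D=b\log_2M$ has the required property. □

By (2), the theorem applies to the maximization problem of [13], provided that only the ancestral structure is prescribed.

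**Corollary 4.7.** Let $\mathcal K$ be a family of subsets of $[k]$ of size at most $d$. Consider all networks with $q$-ary observed variables in which every scope lies in a member of $\mathcal K$. For every $c\ge1$, the supremum of $I_c$ over these networks is attained up to $\varepsilon k$ by a coin network among them, of in-degree bounded in terms of $d,q,\varepsilon$.

P r o o f. Take a network within $\varepsilon k/2$ of the supremum. Apply Theorem 4.6 (ii) with an accuracy $\varepsilon'\le1/2$ such that $2\omega(\varepsilon')\le\varepsilon/2$. □

The coin network need not respect the internal wiring of a given graph, so the corollary does not compute the maximum for a fixed graph with binary hidden nodes.

**Remark 4.8.** Two features of Theorem 4.6 are necessary even for $d=2$.

First, transport distance cannot be replaced by total variation. Let $k$ be even, let $Y_1,\dots,Y_{k-1}$ be fair coins, and let $Y_k$ be their majority. The majority of any $k-1-\Delta$ of these coins predicts $Y_k$ with probability $1-o(1)$. In a model of degree $\Delta$, the variable $Y_k$ is independent of some such set. If that model is at total variation distance $\theta$, the prediction succeeds in it with probability at most $\frac12+\theta$. Hence $\theta\ge\frac14-o(1)$.

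Second, $\Delta$ must depend on $q$. Let every two variables share a fair coin, and let $Y_i$ be the list of its $k-1$ coins. In a refinement of fixed degree, any $k/2$ given variables have mutually consistent lists with probability $2^{-\Omega(k^2)}$. A union bound shows that the refinement is at distance at least $(\frac12-o(1))k$.

## 5. DISCRIMINATING BAYESIAN NETWORKS FROM FEW SAMPLES

We now turn to the use of Theorem 4.6 with data. A test based on $I_c$ needs the joint entropy, which for unrestricted distributions requires exponentially many samples. Indeed, the uniform distribution on a random set of about $q^{k/2}$ strings cannot be told from the uniform distribution on $\mathcal Y^k$ before a string is likely to repeat. For networks of bounded order, logarithmically many samples suffice.

**Theorem 5.1.**

(i) For all $d,q\ge2$ and $0<\varepsilon<1$ there are a constant $C$ and an estimator with the following property. Let $P$ be the observed distribution on $\mathcal Y^k$ of a network of order at most $d$, and let $0<\beta<1$. From $m\ge C\log(2k/\beta)$ independent samples, the estimator returns a coin network of order at most $d$ whose law $\hat Q$ satisfies $W(P,\hat Q)\le\varepsilon k$ with probability at least $1-\beta$.

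(ii) For $d=q=2$, $\varepsilon<1/16$, $\beta=1/3$ and even $k$, every estimator with this accuracy needs $\Omega(\log k)$ samples.

P r o o f. For (i), put $\eta=\varepsilon/7$ and take $D$ from Theorem 4.6 for accuracy $\eta$. Let $\mathcal Q$ be the set of laws of coin networks of in-degree $D$ and order at most $d$. Such a network uses at most $Dk$ coins. Counting parent sets and truth tables gives
$$|\mathcal Q|\le(Dk+1)^{Dk}\,q^{2^Dk}.$$

For each ordered pair in $\mathcal Q$, fix a 1-Lipschitz function that attains their distance in Kantorovich duality, and let $\mathcal F$ be the set of these functions. Write $\hat F$ for the sample mean of $F$. We use a minimum distance estimate [7]: $\hat Q$ is an element of $\mathcal Q$ that minimizes
$$\operatorname{err}(Q)=\max_{F\in\mathcal F}|\mathbb E_QF-\hat F|.$$

By Theorem 4.6 there is a $Q^*\in\mathcal Q$ with $W(P,Q^*)\le\eta k$. Couple each sample optimally, and independently of the others, with a sample from $Q^*$. By Hoeffding's inequality, the mean Hamming distance of the $m$ pairs is at most $2\eta k$, except with probability $e^{-2\eta^2m}$.

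The mean of $F\in\mathcal F$ over the samples from $Q^*$ is a function of at most $mDk$ independent coins, each of which changes it by at most $d/m$. By the bounded differences inequality [4], it differs from $\mathbb E_{Q^*}F$ by more than $\eta k$ with probability at most $2\exp(-2\eta^2km/(d^2D))$. So $\operatorname{err}(Q^*)\le3\eta k$, except with probability
$$e^{-2\eta^2m}+2|\mathcal Q|^2\exp\Big(-\frac{2\eta^2km}{d^2D}\Big).$$
For a suitable $C$ this is at most $\beta$. Outside this event, $\operatorname{err}(\hat Q)\le3\eta k$ as well. Hence $W(\hat Q,Q^*)\le6\eta k$ and $W(P,\hat Q)\le7\eta k$.

For (ii), let $\pi$ be a perfect matching of $[k]$, and let $P_\pi$ give each matched pair a common fair bit. The number of pairs of $\pi$ with unequal values is 1-Lipschitz, so $W(P_\pi,P_{\pi'})\ge\frac12|\pi\setminus\pi'|$.

There are $k^{k/2}e^{-O(k)}$ perfect matchings. At most $2^{k/2}k^{k/4}$ of them share more than $k/4$ pairs with a given one. A greedy choice therefore gives $k^{k/4}e^{-O(k)}$ distributions at mutual distance at least $k/8$. An estimator with the stated accuracy identifies each of them with probability at least $2/3$. Since $m$ samples have entropy at most $mk\log2$, Fano's inequality forces $m=\Omega(\log k)$. □

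A *causal hypothesis* is any nonempty set $\mathcal S$ of distributions on $\mathcal Y^k$. An example is the set of observed distributions of a given graph, with binary hidden nodes as in [13] or unrestricted ones as in [8]. Put $W(P,\mathcal S)=\inf_{Q\in\mathcal S}W(P,Q)$.

**Corollary 5.2.** Let $P$ come from a network of order at most $d$, let $\varepsilon<1/4$, and let $\hat Q$ be the estimate of Theorem 5.1 (i). With probability at least $1-\beta$, the following statements hold simultaneously.

(i) Every entropy $H(Y_A)$ is estimated by $\hat Q$ up to $k\,\omega(\varepsilon)$, and every $I_c$ with $c\ge1$ up to $2k\,\omega(\varepsilon)$.

(ii) The rule "reject $\mathcal S$ if $W(\hat Q,\mathcal S)>\varepsilon k$" retains every hypothesis that contains $P$, and rejects every hypothesis with $W(P,\mathcal S)>2\varepsilon k$.

P r o o f. Suppose that $W(P,\hat Q)\le\varepsilon k$. Then (i) follows from (2), and (ii) from the triangle inequality. □

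How does this rule compare with a bound on $I_c$? Suppose that the true value of $I_c$ exceeds its supremum over $\mathcal S$ by more than $2k\,\omega(2\varepsilon)$. Then $W(P,\mathcal S)>2\varepsilon k$ by (2), and $\mathcal S$ is rejected. So the rule makes every rejection that $I_c$ makes with such a margin.

It also makes others. Take two disjoint perfect matchings $\pi,\pi'$, and let $\mathcal S$ consist of the binary networks whose scopes lie in pairs of $\pi'$. No bound on $I_c(Y)$ excludes $P_\pi$ from $\mathcal S$, because $P_{\pi'}\in\mathcal S$ has the same value of $I_c$ for every $c$. However, under any $Q\in\mathcal S$ the two variables of a pair of $\pi$ are independent, while under $P_\pi$ they are equal fair bits. These two-bit laws are at a total variation distance bounded below by an absolute constant. Summing over the pairs gives $W(P_\pi,\mathcal S)=\Omega(k)$, so the rule rejects $\mathcal S$ once $\varepsilon$ is a small enough constant.

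## 6. CONCLUSION

We have shown that, over a fixed observed alphabet, a bound on the number of observations that each cause reaches also bounds the number of causes that each observation needs, up to a small fraction of wrong coordinates. All other common causes can be cut apart without changing any mechanism. At this accuracy, a network of bounded order has a description of $O(k\log k)$ bits and can be learned, and compared with any causal hypothesis, from $O(\log k)$ samples.

Each round of the proof costs one exponential, so our bound on $D$ is a tower of height $O(d^2)$. We do not know its true growth. The estimator searches through $e^{O(k\log k)}$ networks, and we make no claim that this search can be done efficiently.
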